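# INTEGRATED SQUARE OF A DENSITY: EXACT LIMITS TO THE ACCURACY OF THE NORMAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We determine how close to normal a studentized estimator of the integrated square of a density can be, given a bound on its standard error. We consider bounded densities on the line in a Sobolev ball of order $0<s<1$. The error is the Kolmogorov distance, taken uniformly over small neighborhoods of an interior density with positive efficiency bound. When $s>1/4$ and the standard error is the one prescribed by the efficiency bound, the smallest error over all estimators is of order $n^{-(4s-1)/(4s+2)}$. When the variance may exceed the bound, we find the trade-off between excess variance and error over an explicit range, for every $0<s<1$. Both results come with exact constants. They show that the under-smoothed statistic of Delatte (2025) is rate-optimal over the corresponding range of bandwidths.

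## 1 Introduction

### 1.1 Problem and results overview

Let $X_1,\dots,X_n$ be i.i.d. with a bounded density $f$ on $\mathbb R$ of Sobolev order $s$, and let $\theta(f)=\int f^2$. If $s>1/4$, this functional can be estimated efficiently, with asymptotic variance
$$\sigma^2(f)=4\Big\{\int f^3-\theta(f)^2\Big\}.$$
If $s\le1/4$, the minimax rate is $n^{-4s/(4s+1)}$; see Bickel and Ritov (1988), Laurent (1996), and Giné and Nickl (2008). Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) established asymptotic normality below the threshold for a series estimator. Delatte (2025) did so for the kernel estimator. Building on Cattaneo, Crump, and Jansson (2014), that paper also gave a standard error that accounts for the quadratic part of the estimator. It uses under-smoothing to remove the bias when $s\le1/4$, and recommends it as a safeguard when $s>1/4$. In both cases the interval gets longer. We ask how much accuracy the extra length buys, and whether another estimator could buy more.

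Our first contribution answers this question. Consider any estimator $T$ with a standard error $S$ such that $nS^2\le\sigma^2(f)+v$. We measure its error by the Kolmogorov distance between $(T-\theta(f))/S$ and the standard normal law, locally uniformly in a Sobolev ball of order $0<s<1$. Over an explicit range of $v$, the smallest possible error is asymptotic to an explicit constant times
$$\Big(\frac{n}{\sigma^2+v}\Big)^{1/2}(nv)^{-2s}$$
(Proposition 3.1). This is the order of the bias-to-standard-error ratio of the kernel estimator with bandwidth $1/(nv)$. In that range, the statistic of Delatte (2025) can therefore be improved by a constant factor at most, and we identify the best constant.

Our second contribution concerns $v=0$, which is standardization by the efficiency bound. For $1/4<s<1$, the smallest error is asymptotic to an explicit constant times $n^{-(4s-1)/(4s+2)}$ (Proposition 3.2). No estimator reaches its efficient normal limit uniformly at the classical Berry–Esseen rate $n^{-1/2}$. A vanishing excess variance changes the picture. For $s=1/2$, the best error is of order $n^{-1/4}$ when $v=0$, and of order $n^{-1/2}\log n$ when $v=1/\log n$.

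The closest earlier work is by Cattaneo, Farrell, Jansson, and Masini (2025). For a kernel estimator of an average derivative, they show by Edgeworth expansions that including the quadratic term in the variance improves the normal approximation; see also Robinson (1995). Those results concern a given estimator. Calonico, Cattaneo, and Farrell (2022) optimize coverage error within a class of local polynomial intervals, and Hall and Jing (1995) give uniform coverage bounds in classical problems. Pfanzagl (2000) shows qualitatively that optimal non-parametric rates conflict with locally uniform limit laws. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the trade-off between bias and variance. Dalalyan, Golubev, and Tsybakov (2006) compute a second-order minimax risk in a semi-parametric model. We know of no earlier result giving the minimax error of the normal approximation for this functional, even up to constants.

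Several ingredients are borrowed. Mixtures over random signs are used in Bickel and Ritov (1988) and Birgé and Massart (1995). The weights $(1-|\xi|^{2s})_+$ come from Donoho and Nussbaum (1990) and Ermakov (1991). The pairing of an estimator with a hardest testing problem follows Donoho (1994). The new step is to combine such a mixture with a least favorable parametric direction, and to evaluate the resulting testing problem to second order.

The remainder of this section sets up the problem. Section 2 analyzes the kernel estimator. Section 3 gives the lower bound and the main results. The longer proofs are in the Supplementary Material.

### 1.2 Estimator and hypotheses

Write $\hat g(\xi)=\int e^{-i\xi y}g(y)\,dy$ and $[g]_s^2=(2\pi)^{-1}\int|\xi|^{2s}|\hat g(\xi)|^2d\xi$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The notation $a_n\ll b_n$ means $a_n/b_n\to0$.

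**Assumption D(s).** *We have $0<s<1$, and $\mathcal F$ is the set of densities with $\|f\|_\infty\le M$ and $[f]_s\le R$. A density $f_0\in\mathcal F$ is fixed such that:*

1. *$\|f_0\|_\infty<M$;*
2. *$r^2:=R^2-[f_0]_s^2>0$;*
3. *$\sigma_0:=\sigma(f_0)>0$.*

This assumption is in force throughout. We put $\theta_0=\theta(f_0)$ and $\mathcal F_\rho=\{f\in\mathcal F:\|f-f_0\|_2\le\rho\}$. The maps $\theta$ and $\sigma^2$ are $L^2$-continuous on $\mathcal F$.

For statistics $T$ and $S\ge0$, possibly randomized, and for $v\ge0$, define
$$d_f(T,S)=\sup_{z\in\mathbb R}\big|P_f(T-\theta(f)\le zS)-\Phi(z)\big|,$$
$$\mathcal E_n(v)=\inf_{T,S}\ \sup_{f\in\mathcal F_\rho}\Big\{d_f(T,S)+P_f\big(nS^2>\sigma^2(f)+v\big)\Big\}.$$
We write $\mathcal E_n\simeq b_n$ when $\liminf_n\mathcal E_n/b_n\ge1$ for every $\rho>0$ and $\lim_{\rho\to0}\limsup_n\mathcal E_n/b_n=1$.

*Remark 1.1.* The distance $d_f$ is the largest coverage error of the one-sided Wald intervals built from $(T,S)$. Some restriction on $S$ is needed, since adding enough Gaussian noise to $T$ makes $d_f$ arbitrarily small. The second term of $\mathcal E_n(v)$ counts a violation of the restriction as an error.

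Let $K_h=h^{-1}K(\cdot/h)$ with $h=h_n$. The estimator of Giné and Nickl (2008) and the variance estimator of Delatte (2025) are
$$U_n=\binom n2^{-1}\sum_{i<j}K_h(X_i-X_j),\qquad \widetilde V_n=\frac4n(\hat m_3-U_n^2)+\binom n2^{-1}\hat m_2 .$$
Here $\hat m_2$ is the average of $K_h(X_i-X_j)^2$ over distinct pairs, and $\hat m_3$ is the average of $K_h(X_i-X_j)K_h(X_i-X_l)$ over ordered triples of distinct indexes. We set
$$S_n=\max(\widetilde V_n,0)^{1/2},\qquad\mu_n=\mathbb E_fU_n,\qquad V_n=\operatorname{Var}_fU_n,\qquad\gamma_n=\Big(\frac1n+\frac1{n^2h}\Big)^{1/2}.$$

**Assumption K(s).** *The kernel $K$ is even, bounded and integrable, and $|1-\hat K(\xi)|\le C_K|\xi|^{2s}$ for all $\xi$.*

*Remark 1.2.* The kernels of Delatte (2025) satisfy this assumption when $s\le1/2$. They satisfy it for all $s<1$ if in addition $\int u^2|K(u)|\,du<\infty$.

### 1.3 A preliminary Berry–Esseen bound

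The next lemma serves in both the upper and the lower bounds. For a function $\Xi$ of independent variables $Y_1,\dots,Y_n$, let $\Xi^{(i)}$ be its value when $Y_i$ is replaced by an independent copy $Y_i'$.

**Lemma 1.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. Let $k$ be symmetric, with $|k|\le C_0$ and $\sup_y\mathbb E|k(y,Y_1)|\le C_0h$. Put $\lambda=nh$ and $\Sigma=\sum_{i<j}k(Y_i,Y_j)$. Suppose $\varsigma^2=\operatorname{Var}\Sigma>0$, and let $W=(\Sigma-\mathbb E\Sigma)/\varsigma$. For every centered square-integrable $\Xi=\Xi(Y_1,\dots,Y_n)$,*
$$\sup_z|P(W+\Xi\le z)-\Phi(z)|\le C\,\frac{\sqrt{n(\lambda+\lambda^4)}}{\varsigma^2}+C\Big(\sum_i\mathbb E(\Xi-\Xi^{(i)})^2\Big)^{1/2},$$
*where $C$ depends only on $C_0$.*

The proof is in Section B. It uses the exchangeable-pair argument of Shao and Zhang (2019), extended to U-statistics by Zhang (2022). The remainder is treated in the spirit of Chen and Shao (2007).

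## 2 Accuracy of the kernel estimator

### 2.1 Bounds with varying bandwidth rates and an arbitrary kernel

The following proposition is a uniform, quantitative version of the studentized limit theorem of Delatte (2025). It is proved in Section A.1.

**Proposition 2.1.** *Suppose that Assumption K(s) holds, that $n^2h\to\infty$, and that $h=O(n^{-3/(2+4s)})$. Fix $c>0$. The following hold uniformly over $f\in\mathcal F$ with $\sigma^2(f)\ge c$.*

1. *We have $|\mu_n-\theta(f)|\le C_KR^2h^{2s}$ and*
$$nV_n=\sigma^2(f)+(1+o(1))\frac{2\|K\|_2^2\,\theta(f)}{nh}.$$
2. *We have $\sup_z|P_f(U_n-\mu_n\le zV_n^{1/2})-\Phi(z)|=O(\gamma_n)$ and*
$$\sup_{z\in\mathbb R,\,|y|\le1}\big|P_f(U_n-\mu_n\le zS_n+yV_n^{1/2})-\Phi(z+y)\big|=O(\gamma_n\sqrt{\log n}).$$
3. *For every $\epsilon>0$, $P_f\big(nS_n^2>nV_n+\epsilon/(nh)\big)=O(\gamma_n^2)$.*

Taking $y=(\theta(f)-\mu_n)/V_n^{1/2}$ gives
$$d_f(U_n,S_n)=O\big(h^{2s}/\gamma_n+\gamma_n\sqrt{\log n}\big).\tag{2.1}$$
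When $|y|>1$ this bound is trivial.

### 2.2 Bias with the optimal kernel

Define $K_*$ and $\kappa$ by
$$\hat K_*(\xi)=(1-|\xi|^{2s})_+,\qquad\kappa=\|K_*\|_2^2=\frac{8s^2}{\pi(1+2s)(1+4s)}.$$
Integration by parts gives $K_*(y)=\frac{2s}{\pi y}\int_0^1\xi^{2s-1}\sin(y\xi)\,d\xi=O(|y|^{-1-\min(2s,1)})$. Hence $K_*$ satisfies Assumption K(s). With this kernel, put
$$T_n=U_n+\tfrac12\big(R^2+[f_0]_s^2\big)h^{2s}.$$

**Lemma 2.1.** *For every $\epsilon>0$ and all small enough $\rho$ and $h$,*
$$\sup_{f\in\mathcal F_\rho}|\mathbb E_fT_n-\theta(f)|\le\tfrac12(1+\epsilon)r^2h^{2s}.$$

*Proof.* By Plancherel's identity, $\theta(f)-\mu_n=h^{2s}J_h(f)$, where
$$J_h(f)=\frac1{2\pi}\int\min(|\xi|^{2s},h^{-2s})|\hat f(\xi)|^2d\xi\le R^2 .$$
For $h\le h_0$ we have $J_h(f)^{1/2}\ge J_{h_0}(f_0)^{1/2}-h_0^{-s}\rho$. Also $J_{h_0}(f_0)\to[f_0]_s^2$ as $h_0\to0$. Choosing first $h_0$ and then $\rho$ puts $J_h(f)$ in $[\,[f_0]_s^2-\epsilon r^2/2,\,R^2]$. □

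## 3 Limits to the accuracy of any estimator

### 3.1 A second-order testing bound

The lower bounds rest on one inequality, proved in Section A.2.

**Lemma 3.1.** *For every $\epsilon\in(0,1)$ and $\rho>0$ there is a density $p\in\mathcal F_\rho$, with $\sigma:=\sigma(p)$ within $\epsilon$ of $\sigma_0$, that has the following property. Given a sequence $h=h_n$, put*
$$w=\frac{2\kappa\theta_0}{nh},\qquad\tau^2=\frac{\sigma^2+w}{n},\qquad B=\frac{r^2h^{2s}}{2\tau},\qquad x=4sB\Big(1+\frac{\sigma^2}{w}\Big).$$
*Suppose that $\tau\ll B\ll1$ and $x=O(1)$. Let $t=\{x+(1-\epsilon)B\}\tau$. Then, for large $n$ and every estimator $T$, there is $f\in\mathcal F_\rho$ with $\sigma^2(f)=\sigma^2+O(\tau)$ such that*
$$P_p(T-\theta(p)>t)+P_f(T-\theta(f)\le-t)\ge2\Phi(-x)-o(B).$$
*The remainder terms do not depend on $T$.*

*Remark 3.1.* Up to the factor $1-\epsilon$, the threshold $t$ is $x$ standard errors plus the maximal bias of $T_n$. The lemma thus says that each bandwidth is unimprovable at one particular quantile.

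*Remark 3.2.* The alternatives move $p$ in two ways. A smooth tilt has signal-to-noise ratio $u$, and a random oscillation has signal-to-noise ratio $\delta$. Their effects on $\theta$ add, but for testing they combine as $\sqrt{u^2+\delta^2}$. A small oscillation therefore costs only about $\delta^2/u$ in total variation. The triangle inequality would charge $\delta$, which is too much to detect the effects below when $v\to0$.

### 3.2 Standard errors above the efficiency bound

For $v>0$, define
$$B_n(v)=\frac{r^2}{2}\Big(\frac{n}{\sigma_0^2+v}\Big)^{1/2}\Big(\frac{2\kappa\theta_0}{nv}\Big)^{2s}.$$

**Proposition 3.1.** *Let $0<s<1$, and let $v=v_n>0$ satisfy*
$$\sqrt{(1+v)(\log n)/n}\ \ll\ B_n(v)\ \ll\ \min(1,v).\tag{3.1}$$
*Then*
$$\mathcal E_n(v)\simeq\frac{B_n(v)}{\sqrt{2\pi}} .$$

The proof is in Section A.3. The constant is approached by $(T_n,S_n)$ with $h$ slightly larger than $2\kappa\theta_0/(nv)$. For $v=n^{b-1}$, which corresponds to $h\asymp n^{-b}$, condition (3.1) holds when
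$$\max\Big\{\frac2{1+4s},\frac3{2+4s}\Big\}<b<\min\Big\{\frac1{2s},\frac2{1+2s}\Big\}.$$
This interval is non-empty for every $s\in(0,1)$.

The first consequence is that the statistic of Delatte (2025) is rate-optimal as it stands.

**Corollary 3.1.** *Suppose that Assumption K(s) holds and that*
$$\gamma_n^2\sqrt{\log n}\ll h^{2s}\ll\gamma_n\min\{1,(nh)^{-1}\}.$$
*Let $v=C/(nh)$ with $C>2M\|K\|_2^2$. For every $c>0$,*
$$\sup_{f\in\mathcal F,\ \sigma^2(f)\ge c}\big\{d_f(U_n,S_n)+P_f(nS_n^2>\sigma^2(f)+v)\big\}=O(h^{2s}/\gamma_n).$$
*No pair $(T,S)$ achieves $o(h^{2s}/\gamma_n)$ on any $\mathcal F_\rho$.*

*Proof.* The condition on $h$ is (3.1) for this $v$, and it implies the bandwidth conditions of Proposition 2.1. Combine (2.1), parts 1 and 3 of Proposition 2.1, the inequality $\theta(f)\le M$, and Proposition 3.1. □

The second consequence is the price of uniform normality in the non-regular regime. There the standard error is allowed to be $\Lambda_n$ times the minimax rate.

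**Corollary 3.2.** *Let $s\le1/4$, let $\rho$ be small, and let $v=\Lambda_n^2n^{(1-4s)/(1+4s)}$.*

1. *If $\Lambda_n\to\infty$ and $\Lambda_n^{2+4s}\sqrt{\log n}\ll n^{4s/(1+4s)}$, then $\mathcal E_n(v)\asymp\Lambda_n^{-(1+4s)}$.*
2. *If $\Lambda_n=O(1)$, then $\liminf_n\mathcal E_n(v)>0$.*

*Proof.* Part 1 is a special case of Proposition 3.1. For part 2, suppose that $\mathcal E_n(v)\to0$ along a subsequence. Since $\mathcal E_n$ is non-increasing in $v$, part 1 is contradicted by a sequence $\Lambda_n'$ that tends to infinity slowly enough. □

Part 2 is a statement of the kind proved by Pfanzagl (2000). Part 1 quantifies it.

### 3.3 Standard errors at the efficiency bound

For $1/4<s<1$, put
$$x_s=\Big(\frac{2s}{1+2s}\Big)^{1/2},\qquad h_*=\Big(\frac{\kappa\theta_0x_s}{s\,r^2\sigma_0}\Big)^{1/(1+2s)}n^{-3/(2+4s)}.$$

**Proposition 3.2.** *Let $1/4<s<1$ and $0\le v\ll n^{-(4s-1)/(4s+2)}$. Then*
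$$\mathcal E_n(v)\simeq\frac{(1+2s)\varphi(x_s)\,r^2}{2\sigma_0}\Big(\frac{\kappa\theta_0x_s}{s\,r^2\sigma_0}\Big)^{2s/(1+2s)}n^{-(4s-1)/(4s+2)}.$$
*The same equivalence holds for*
$$\inf_T\sup_{f\in\mathcal F_\rho}\ \sup_z\Big|P_f\Big(\frac{\sqrt n\,(T-\theta(f))}{\sigma(f)}\le z\Big)-\Phi(z)\Big| ,$$
*where it is attained by $T_n$ with bandwidth $h_*$.*

The proof is in Section A.3.

*Remark 3.3.* For $1/4<s\le1/2$ and $v=1/\log n$, Proposition 3.1 gives an error of order $n^{-(4s-1)/2}(\log n)^{2s}$. The corresponding interval is still efficient to first order. Its error is polynomially smaller than that of every estimator standardized by the efficiency bound, even when $\sigma(f)$ is known exactly. This gives a minimax justification for the robust inference recommended by Delatte (2025).

*Remark 3.4 (Scope).* The results are uniform over neighborhoods and do not describe the error at a single fixed density. They concern each tail separately. In a symmetric two-sided interval the leading effect of the bias cancels, and we make no claim about that coverage error. As usual in local minimax theory, the procedures that attain the exact constants are tuned to $f_0$. The rates in Corollary 3.1 need no such tuning. We do not treat $s\ge1$.

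# Supplementary Material

Section A proves the results of Sections 2 and 3. Section B proves Lemma 1.1 and a moment bound. Section C contains two facts about Sobolev norms.

## A Proofs

### A.1 Proof of the bounds for the kernel estimator

*Proof of Proposition 2.1.* Put $\lambda=nh$, $g=K_h*f$, and $W=(U_n-\mu_n)/V_n^{1/2}$.

**1.** The bias bound follows from
$$\mu_n-\theta(f)=\frac1{2\pi}\int(\hat K(h\xi)-1)|\hat f(\xi)|^2d\xi .$$
Since $\hat K$ is bounded, we also have $\|g-f\|_2\le Ch^s$. Since $g$ is bounded, this gives $4\operatorname{Var}g(X_1)=\sigma^2(f)+O(h^s)$. By Hoeffding's decomposition,
$$nV_n=4\operatorname{Var}g(X_1)+\frac2{n-1}\mathbb EK_h(X_1-X_2)^2+O(1/n).\tag{A.1}$$
Moreover,
$$h\,\mathbb EK_h(X_1-X_2)^2=\int K(u)^2\big\{\theta(f)-\tfrac12\|f(\cdot+hu)-f\|_2^2\big\}du,$$
and $\|f(\cdot+y)-f\|_2^2\le4\min(M,R^2|y|^{2s})$. So the integral is $\|K\|_2^2\theta(f)+o(1)$, uniformly in $f$. We have $\theta(f)\ge c/(4M)$, and the condition on $h$ gives $nh^{1+s}\to0$. The variance formula follows. In particular, $V_n\asymp\gamma_n^2$ and $nV_n\asymp(1+\lambda)/\lambda$.

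**2.** Apply Lemma 1.1 with $k(y,y')=K((y-y')/h)$. Then $\varsigma^2\asymp n\lambda(1+\lambda)$, so the first term of that lemma is $O(\gamma_n)$. Taking $\Xi=0$ proves the first claim.

For the second claim, let $Z=4\hat m_3-8\mu_nU_n+2\hat m_2/(n-1)$ and $\zeta=(Z-\mathbb EZ)/(nV_n)$. Since $\mathbb E\hat m_3=\mathbb Eg(X_1)^2$, equation (A.1) gives
$$n\widetilde V_n=nV_n(1+\zeta)-4V_nW^2+O(1/n),\tag{A.2}$$
with a deterministic remainder.

We use the variables $N_j$ and $\Theta_j$ of Section B. Replacing $X_j$ by a copy changes the three terms of $Z$ by at most $C/(n\lambda^2)$ times
$$N_j^2+\sum_iA_{ij}N_i,\qquad\lambda N_j,\qquad N_j,$$
respectively. Hence $|\zeta-\zeta^{(j)}|\le C\Theta_j/\{n\lambda(1+\lambda)\}$. By Lemma B.1 and the Efron–Stein inequality,
$$\mathbb E\zeta^2\le\sum_j\mathbb E(\zeta-\zeta^{(j)})^2\le C\gamma_n^2.\tag{A.3}$$

The event $\{\zeta^2\le\gamma_n,\ W^2\le n\gamma_n\}$ has probability $1-O(\gamma_n)$, because $1/(n\gamma_n)\le\gamma_n$. On this event, (A.2) gives $S_n/V_n^{1/2}=1+\zeta/2+O(\gamma_n)$. Up to $O(\gamma_n)$, the probability in the claim therefore lies between the two numbers
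$$P\big(W-z\zeta/2\le z+y\pm C|z|\gamma_n\big).$$
By Lemma 1.1 with $\Xi=-z\zeta/2$ and by (A.3), both equal $\Phi(z+y)+O((1+|z|)\gamma_n)$. This proves the claim for $|z|\le1+2\sqrt{\log n}$. Monotonicity in $z$ extends it to all $z$.

**3.** By (A.2), for large $n$ the event in question implies $\zeta>c'/(1+\lambda)$, where $c'>0$ depends on $\epsilon$. If $\lambda\le1$, apply (A.3) and Chebyshev's inequality. If $\lambda>1$, Burkholder's inequality and Lemma B.1 give, for every integer $q\ge2$,
$$\|\zeta\|_q^2\le C_q\sum_j\|\zeta-\zeta^{(j)}\|_q^2\le C_q'/n.$$
The probability is then $O((\lambda/\sqrt n)^q)$. Since $\lambda/\sqrt n=O(n^{-(1-s)/(1+2s)})$, a large $q$ makes it $O(1/n)$. □

### A.2 Proof of the testing bound

*Proof of Lemma 3.1.* Define
$$u=\frac{2x\sigma}{\sqrt{\sigma^2+w}},\qquad\delta=\frac{2x\sqrt w}{\sqrt{\sigma^2+w}}.$$
Direct substitution gives
$$u^2+\delta^2=4x^2,\qquad\frac{\delta^2}{2x}=8sB,\qquad\delta^2=\frac{8s^2r^4n^2h^{1+4s}}{\kappa\theta_0},\qquad\frac{u\sigma}{\sqrt n}+4sr^2h^{2s}=2x\tau .\tag{A.4}$$
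Thus $u$ is bounded and $\delta\to0$. The hypotheses also give $n^{-1/2}=O(\tau)$, $\tau\ll B$, and $B=O(w)$. Consequently $n^2h\to\infty$ and $nh\ll\sqrt n$.

**Step 1: the alternatives.** Lemma C.1 provides a compactly supported Lipschitz density $p$ that equals $c_l>0$ on disjoint intervals $I_1,\dots,I_J$. It has $\|p\|_\infty<M$. The quantities $\|p-f_0\|_2$, $[p-f_0]_s$, and $|\vartheta-\theta_0|$ can be made as small as we wish, where $\vartheta=\sum_lc_l^2|I_l|$. The accuracy required is specified below and does not depend on $h$.

Let $\ell=2(p-\theta(p))/\sigma$, which has mean zero and variance one under $p$. Put
$$p_u=\frac{p\,e^{u\ell/\sqrt n}}{\int p\,e^{u\ell/\sqrt n}}.$$
This density is constant on each $I_l$. It tends to $p$ uniformly and in $H^1$. Since $2\int p^2\ell=\sigma$,
$$\theta(p_u)=\theta(p)+u\sigma/\sqrt n+O(1/n).\tag{A.5}$$

Fix an integer $m\ge2$. The functions with integral zero in the span of $\sin(\pi iy)$, $1\le i\le m+1$, on $[0,1]$ form a space of dimension $m$. Diagonalize $\int(\psi')^2$ on this space. We get orthonormal functions $\psi_1,\dots,\psi_m$ with orthogonal derivatives. By eigenvalue interlacing, $\|\psi_j'\|_2\le\pi(j+1)$. Extend these functions by zero.

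Let $g_j=m^{-1}\{1-(j/m)^{2s}\}$ and $\alpha=2s/\{(1+2s)(1+4s)\}$. As $m\to\infty$,
$$\sum_jg_j\to(1+4s)\alpha,\qquad\sum_jg_j\Big(\frac{j+1}m\Big)^{2s}\to\alpha,\qquad m\sum_jg_j^2\to4s\alpha=\pi\kappa.\tag{A.6}$$

Put $H=\pi mh$. In each $I_l$ place $k_l=\lfloor|I_l|/H\rfloor$ disjoint cells of length $H$. Let $\epsilon'=\epsilon/12$. With $y$ ranging over the left endpoints of the cells and with signs $\omega_{y,j}=\pm1$, define
$$\Pi_\omega=a\sum_y\sum_{j=1}^m\sqrt{g_j}\,\omega_{y,j}\,\psi_j\Big(\frac{\cdot-y}H\Big),\qquad a^2=(1-\epsilon')\frac{r^2h^{2s}}{\theta_0\alpha},\qquad f_\omega=p_u(1+\Pi_\omega).$$
We have $\int_{I_l}\Pi_\omega=0$ and $\|\Pi_\omega\|_\infty=O(a)\to0$, so $f_\omega$ is a density for large $n$. By orthonormality and Lemma C.2,
$$\int p_u^2\Pi_\omega^2\sim\vartheta a^2\sum_jg_j,\qquad[p_u\Pi_\omega]_s^2\le(1+o(1))\,\vartheta a^2h^{-2s}\sum_jg_j\Big(\frac{j+1}m\Big)^{2s}.$$
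The integral on the left does not depend on $\omega$. Define also
$$n_l=\lceil nc_l|I_l|+n^{2/3}\rceil,\qquad\delta_l^2=\frac{n_l^2H^2a^4k_l}{2|I_l|^2}\sum_jg_j^2,\qquad\delta_*^2=\sum_l\delta_l^2\sim\frac\pi2n^2\vartheta ha^4\,m\sum_jg_j^2 .$$

Suppose for a moment that $\vartheta$ is replaced by $\theta_0$ and the sums by their limits in (A.6). The three expressions above then become
$$(1-\epsilon')(1+4s)r^2h^{2s},\qquad(1-\epsilon')r^2,\qquad(1-\epsilon')^2\delta^2,$$
where the last uses (A.4). We can therefore fix $p$ and $m$ so that $\|p-f_0\|_2<\rho$, $|\sigma-\sigma_0|\le\epsilon$, and, for large $n$,
$$\int p_u^2\Pi_\omega^2\ge(1-2\epsilon')(1+4s)r^2h^{2s},\qquad[p_u\Pi_\omega]_s^2\le R^2-[p]_s^2-\frac{\epsilon'r^2}2,\qquad\frac\delta2\le\delta_*\le\delta.\tag{A.7}$$

The functions $p_u\Pi_\omega$ are bounded in $[\cdot]_s$ and tend to zero in $L^2$, uniformly in $\omega$. Splitting the Fourier integral at a large fixed frequency shows that their $[\cdot]_s$ inner product with $p$ tends to zero. Hence $[f_\omega]_s^2=[p]_s^2+[p_u\Pi_\omega]_s^2+o(1)$. So all the $f_\omega$ lie in $\mathcal F_\rho$ for large $n$.

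The terms of $\int f_\omega^2$ and $\int f_\omega^3$ that are linear in $\Pi_\omega$ vanish. Thus $\sigma^2(f_\omega)=\sigma^2+O(n^{-1/2}+a^2)=\sigma^2+O(\tau)$. Also, all the $f_\omega$ have the same value $\theta_1=\theta(f_\omega)$. By (A.4), (A.5), and (A.7), for large $n$,
$$\theta_1-\theta(p)\ge2\tau\{x+B-2\epsilon'(1+4s)B\}-O(1/n)\ge2t.\tag{A.8}$$

Let $P_0$ be the law of the sample under $p$. Let $\bar P$ be its law under $f_\omega$ with independent uniform signs. Steps 2 to 4 show that
$$\mathrm{TV}(P_0,\bar P)\le2\Phi(x)-1+o(B).\tag{A.9}$$

**Step 2: separating the tilt from the oscillation.** Coarsen each observation by recording only the label $l$ when it falls in $I_l$. Under $\bar P$, the coarsened sample has the same law as under $p_u$ and is independent of $\omega$. Given the coarsened sample and $\omega$, the points in $I_l$ are i.i.d. with density $(1+\Pi_\omega)/|I_l|$. Under $P_0$ they are uniform.

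Now consider a larger experiment. It consists of the coarsened sample and, for each $l$, an independent sample of exactly $n_l$ points from the conditional density on $I_l$. The original sample can be simulated from it unless some $I_l$ receives more than $n_l$ observations. By Hoeffding's inequality, that event has probability $O(e^{-cn^{1/3}})$ under both hypotheses. Therefore
$$\mathrm{TV}(P_0,\bar P)\le\mathbb E(L_0L_*-1)_++O(e^{-cn^{1/3}}),$$
where the expectation is under the null hypothesis and
$$L_0=\prod_{i\le n}\frac{p_u}{p}(X_i),\qquad L_*=\prod_{l=1}^JL_l,\qquad L_l=\mathbb E_\omega\prod_{i\le n_l}\{1+\Pi_\omega(Y_{l,i})\}.$$
The $Y_{l,i}$ are uniform on $I_l$, and $L_0,L_1,\dots,L_J$ are independent.

The ratio $L_0$ is an increasing function of $Z_n=n^{-1/2}\sum_i\ell(X_i)$. Under $p$, $Z_n$ has mean zero and variance one. Under $p_u$, its mean is $u+O(n^{-1/2})$ and its variance is $1+O(n^{-1/2})$. The Neyman–Pearson lemma and the classical Berry–Esseen theorem give, for $y\ge0$,
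$$\mathbb E(yL_0-1)_+=\sup_z\{yP_{p_u}(Z_n>z)-P_p(Z_n>z)\}\le\Psi_u(y)+C(1+y)n^{-1/2}.$$
Here, with $Z$ standard normal,
$$\Psi_u(y)=\sup_z\{y\Phi(u-z)-\Phi(-z)\}=\mathbb E(ye^{uZ-u^2/2}-1)_+ .$$
Since $\mathbb EL_*=1$ and $n^{-1/2}\ll B$, we conclude that
$$\mathrm{TV}(P_0,\bar P)\le\mathbb E\Psi_u(L_*)+o(B).\tag{A.10}$$

**Step 3: the law of $L_*$.** Let $\omega'$ be an independent copy of $\omega$. The variable $\Gamma_l=|I_l|^{-1}\int_{I_l}\Pi_\omega\Pi_{\omega'}$ is a weighted sum of independent signs. It has variance $2\delta_l^2/n_l^2$ and satisfies $\Gamma_l\ge-1$. Hence
$$\mathbb EL_l^2=\mathbb E(1+\Gamma_l)^{n_l}\le\mathbb Ee^{n_l\Gamma_l}\le e^{\delta_l^2}.$$

Expand the product defining $L_l$. The terms of different degrees are orthogonal, because each $\Pi_\omega$ integrates to zero on $I_l$. The term of degree one vanishes. The term of degree two is
$$Q_l=a^2\sum_{i<j}k(Y_{l,i},Y_{l,j}),\qquad k(y,y')=a^{-2}\,\mathbb E_\omega\Pi_\omega(y)\Pi_\omega(y').$$
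Its variance is $\binom{n_l}2\mathbb E\Gamma_l^2=(1-1/n_l)\delta_l^2$. Since $\delta_l\to0$, it follows that $\|L_l-1-Q_l\|_2=o(\delta_l)$.

The kernel $k$ is bounded and vanishes when $|y-y'|>H$, and $\operatorname{Var}(Q_l/a^2)\asymp n^2h$. By Lemma 1.1, the Kolmogorov distance between the standardized $Q_l$ and $N(0,1)$ is
$$O\big((n^2h)^{-1/2}+nh/\sqrt n\big)=o(1).$$
By independence, $L_*-1=\sum_l(L_l-1)+O_{L^2}(\delta_*^2)$. Thus $(L_*-1)/\delta_*$ converges in law to $N(0,1)$, and its second moment tends to one.

Let $Z'$ be standard normal and $L_G=e^{\delta_*Z'-\delta_*^2/2}$. Convergence in law with convergence of second moments implies $L^2$ convergence under the quantile coupling. So $L_*$ and $L_G$ can be coupled with
$$\|L_*-L_G\|_2=o(\delta_*).\tag{A.11}$$

**Step 4: comparison with a Gaussian experiment.** We have $\Psi_u'(y)=\Phi(u^{-1}\log y+u/2)$, and $u$ is bounded. Treating $y\ge1/2$ and $y<1/2$ separately gives
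$$|\Psi_u'(y)-\Psi_u'(1)|\le C\min(1,|y-1|/u).$$
Both $L_*$ and $L_G$ have mean one, so we may subtract from $\Psi_u$ its tangent at $1$. The Cauchy–Schwarz inequality and (A.11) then give
$$|\mathbb E\Psi_u(L_*)-\mathbb E\Psi_u(L_G)|\le C\|L_*-L_G\|_2\min(1,\delta_*/u)=o(\delta^2/x)=o(B).$$
The last two equalities use $\min(1,\delta/u)\le\sqrt2\,\delta/(2x)$ and (A.4). Finally,
$$\mathbb E\Psi_u(L_G)=2\Phi\big(\tfrac12\sqrt{u^2+\delta_*^2}\big)-1\le2\Phi(x)-1.$$
With (A.10), this proves (A.9).

**Step 5: conclusion.** Let $\bar\theta=(\theta(p)+\theta_1)/2$. By (A.9), every estimator satisfies
$$P_0(T>\bar\theta)+\bar P(T\le\bar\theta)\ge2\Phi(-x)-o(B).$$
Choose $\omega$ with $P_{f_\omega}(T\le\bar\theta)\ge\bar P(T\le\bar\theta)$, and apply (A.8). □

### A.3 Proofs of the exact constants

We begin with a consequence of Lemma 3.1. Take any $(T,S)$, and let $\eta$ be the supremum in the definition of $\mathcal E_n(v)$. For $f\in\mathcal F_\rho$, put $y_f=t\{n/(\sigma^2(f)+v)\}^{1/2}$. On the event $nS^2\le\sigma^2(f)+v$ we have $y_fS\le t$. So each of $P_f(T-\theta(f)>t)$ and $P_f(T-\theta(f)\le-t)$ is at most $\Phi(-y_f)+\eta$. If $(\sigma^2+w)/(\sigma^2+v)$ is bounded, Lemma 3.1 yields
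$$\eta\ge\Phi\Big(\{x+(1-\epsilon)B\}\sqrt{\frac{\sigma^2+w}{\sigma^2+v}}\Big)-\Phi(x)-o(B).\tag{A.12}$$
This argument also applies when $S$ depends on $f$.

*Proof of Proposition 3.1.* For the lower bound, take $h=2\kappa\theta_0/(nv)$, so that $w=v$. By (3.1), $\tau\ll B\ll1$ and $x\to0$. Then (A.12) gives $\eta\ge\{(1-\epsilon)\varphi(0)-o(1)\}B$. Since $B/B_n(v)=1+O(\epsilon)$, letting $\epsilon\to0$ proves the lower bound.

For the upper bound, use $(T_n,S_n)$ with $h=(1+\epsilon)2\kappa\theta_0/(nv)$. Then $\gamma_n\asymp\sqrt{(1+v)/n}$, so (3.1) gives $\gamma_n\sqrt{\log n}\ll B_n(v)$ and $n^2h\to\infty$. Since $\min(1,v)\sqrt{1+v}\le\sqrt2\,v$, it also gives $h^{1+2s}\ll n^{-3/2}$. Thus Proposition 2.1 applies on $\mathcal F_\rho$ for small $\rho$.

For small $\rho$, parts 1 and 3 of that proposition give $P_f(nS_n^2>\sigma^2(f)+v)=O(\gamma_n^2)$. Part 1 and Lemma 2.1 give
$$|\mathbb E_fT_n-\theta(f)|/V_n^{1/2}\le(1+C\epsilon)B_n(v).$$
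By part 2,
$$d_f(T_n,S_n)\le(1+C\epsilon)\varphi(0)B_n(v)+o(B_n(v)).$$
Let $n\to\infty$, then $\rho\to0$, then $\epsilon\to0$. □

*Proof of Proposition 3.2.* Take $h=h_*$, and put $B_*=r^2\sqrt n\,h_*^{2s}/(2\sigma_0)$. The claim is that $\mathcal E_n(v)\simeq(1+2s)\varphi(x_s)B_*$. The definition of $h_*$ gives
$$\frac{w}{2\sigma_0^2}=\frac{2sB_*}{x_s},\qquad w\asymp B_*\asymp n^{-(4s-1)/(4s+2)}.\tag{A.13}$$
Since $1/4<s<1$, we have $\sqrt{(\log n)/n}\ll B_*\ll1$.

For the lower bound, note that in Lemma 3.1 we have $B/B_*\to\sigma_0/\sigma$, $x\to x_s\sigma/\sigma_0$, and $xw/(2\sigma^2)\sim2sB$. Since $v\ll B$, inequality (A.12) becomes
$$\eta\ge\{(1+2s-\epsilon)\varphi(x_s\sigma/\sigma_0)-o(1)\}B.$$
Let $\epsilon\to0$. Taking $v=0$ and $S=\sigma(f)/\sqrt n$ gives the lower bound in the second assertion as well.

For the upper bound, use $T_n$ and $S=S_n\sqrt{1-\nu}$, where $\nu=(1+\epsilon)w/\sigma_0^2$. For small $\rho$, parts 1 and 3 of Proposition 2.1 give $P_f(nS^2>\sigma^2(f))=O(1/n)$. By part 2 and Lemma 2.1, uniformly in $z$,
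$$P_f(T_n-\theta(f)\le zS)=\Phi(z\sqrt{1-\nu}+y)+o(B_*),\qquad|y|\le(1+C\epsilon)B_* .$$
A Taylor expansion and (A.13) give, again uniformly in $z$,
$$|\Phi(z\sqrt{1-\nu}+y)-\Phi(z)|\le(1+C\epsilon)B_*\,\varphi(z)\Big(1+\frac{2s|z|}{x_s}\Big)+O(B_*^2).$$
On $z\ge0$, the function $\varphi(z)(1+2sz/x_s)$ is log-concave. Its derivative vanishes at $x_s$, because $x_s^2=2s/(1+2s)$. Its maximum is therefore $(1+2s)\varphi(x_s)$, which proves the upper bound.

For $S=\sigma(f)/\sqrt n$, use the first claim in part 2 of Proposition 2.1. The same calculation applies with $1-\nu=\sigma^2(f)/(nV_n)$. □

## B A Berry–Esseen bound for local U-statistics

We work in the setting of Lemma 1.1. Let $Y_i'$ and $Y_i''$ be independent copies of $Y_i$. For $i\ne j$, let $A_{ij}$ be the largest value of $|k(y,y')|$ over $y\in\{Y_i,Y_i',Y_i''\}$ and $y'\in\{Y_j,Y_j',Y_j''\}$. Put $A_{ii}=0$ and
$$N_j=\sum_iA_{ij},\qquad\Theta_j=(N_j+\lambda)^2+N_j+\sum_iA_{ij}N_i .$$

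**Lemma B.1.** *For every integer $q\ge1$, $\mathbb E\Theta_j^q\le C_q(\lambda+\lambda^{2q})$.*

*Proof.* Expand $N_j^q$, $N_j^{2q}$, and $(\sum_iA_{ij}N_i)^q$. Each non-zero term is a product of the $A$'s over a connected multigraph. This graph contains $j$ and $d$ other vertices, with $1\le d\le2q$. Keep a spanning tree and bound the remaining factors by $C_0$. Then integrate out the leaves one at a time, using $\mathbb E(A_{il}\mid Y_i,Y_i',Y_i'')\le9C_0h$. The term has expectation $O(h^d)$, and there are $O(n^d)$ terms with $d$ other vertices. Summing over $d$ gives the bound. □

*Proof of Lemma 1.1.* Write $Y=(Y_1,\dots,Y_n)$. Let $W=W_1+W_2$ be the Hoeffding decomposition into linear and degenerate parts. Put
$$F=W_1+W_2/2,\qquad D_i=F-F^{(i)},\qquad\Delta_i=W-W^{(i)}.$$
Then $\sum_i\mathbb E(D_i\mid Y)=W$ and $\sum_i\mathbb ED_i^2\le2$. Exchanging $Y_i$ and $Y_i'$ changes the sign of $D_i$. So for any square-integrable $G'=G'(Y)$,
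$$\mathbb E[WG']=\tfrac12\sum_i\mathbb E\big[D_i(G'-G'^{(i)})\big].\tag{B.1}$$

Let $g$ be the bounded solution of $g'(y)-yg(y)=1\{y\le z\}-\Phi(z)$. We use the following facts from Chen, Goldstein, and Shao (2011, Lemma 2.3): $|g|\le1$, $|g'|\le1$, and $yg(y)$ is increasing and bounded in absolute value by one. Up to an additive constant, $g'$ is thus the difference of two non-decreasing functions bounded by one, namely $yg(y)$ and $1\{y>z\}$.

Put $G=W+\Xi$ and $\Gamma_i=G-G^{(i)}$. By (B.1),
$$\mathbb E[Wg(G)]=\tfrac12\sum_i\mathbb E[D_i\Gamma_ig'(G)]+\tfrac12\sum_i\mathbb E\Big[D_i\int_{-\Gamma_i}^0\{g'(G+y)-g'(G)\}dy\Big].$$
For a non-decreasing function $\chi$,
$$\Big|\int_{-\Gamma_i}^0\{\chi(G+y)-\chi(G)\}dy\Big|\le\Gamma_i\{\chi(G)-\chi(G^{(i)})\}.$$
By exchangeability, the right side multiplied by $|D_i|$ has expectation $2\mathbb E[|D_i|\Gamma_i\chi(G)]$. Hence
$$|P(G\le z)-\Phi(z)|\le\mathbb E\Big|1-\tfrac12\sum_i\mathbb E(D_i\Gamma_i\mid Y)\Big|+2\,\mathbb E\Big|\sum_i\mathbb E(|D_i|\Gamma_i\mid Y)\Big|+\mathbb E|\Xi|.$$

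By the Cauchy–Schwarz inequality, replacing $\Gamma_i$ by $\Delta_i$ costs at most $C\{\sum_i\mathbb E(\Xi-\Xi^{(i)})^2\}^{1/2}$. By the Efron–Stein inequality, the same quantity bounds $\mathbb E|\Xi|$. The sum $\frac12\sum_iD_i\Delta_i$ has mean one by (B.1), and $\sum_i|D_i|\Delta_i$ has mean zero by exchangeability. It remains to bound the variances of their conditional expectations given $Y$.

With $k_1(y)=\mathbb Ek(y,Y_1)$, we have
$$\varsigma\Delta_i=\sum_{j\ne i}\{k(Y_i,Y_j)-k(Y_i',Y_j)\},\qquad2\varsigma D_i=\varsigma\Delta_i+(n-1)\{k_1(Y_i)-k_1(Y_i')\}.$$
Thus $\varsigma(|D_i|+|\Delta_i|)\le C(N_i+\lambda)$, and this remains true after any $Y_j$ is replaced by $Y_j''$. For $j\ne i$, that replacement changes $\varsigma D_i$ and $\varsigma\Delta_i$ by at most $4A_{ij}$. So it changes each of the two sums by at most
$$C\varsigma^{-2}\Big\{(N_j+\lambda)^2+\sum_iA_{ij}(N_i+\lambda)\Big\}\le C'\varsigma^{-2}\Theta_j .$$
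By the Efron–Stein and Jensen inequalities and Lemma B.1, both variances are at most $Cn(\lambda+\lambda^4)/\varsigma^4$. □

## C Two approximation arguments

**Lemma C.1.** *Under Assumption D(s), for every $\epsilon>0$ there is a compactly supported Lipschitz density $p$ with $\|p\|_\infty<M$ and $\|p-f_0\|_2+[p-f_0]_s<\epsilon$. It can be chosen to equal constants $c_l>0$ on finitely many disjoint intervals $I_l$, with $|\sum_lc_l^2|I_l|-\theta_0|<\epsilon$.*

*Proof.* Mollify $f_0$, apply a smooth cutoff, and renormalize. This gives a smooth compactly supported density $f_1$ with $\|f_1\|_\infty<M$ that is arbitrarily close to $f_0$ in $H^s$.

Fix a small $\beta>0$. Let $\phi_N$ be the continuous piecewise linear map that fixes each point $j/N$, is constant on $[j/N,(j+1-\beta)/N]$, and is linear on the rest of $[j/N,(j+1)/N]$. The function $e_N=f_1\circ\phi_N-f_1$ has support in a fixed compact set. As $N\to\infty$, $\|e_N\|_\infty=O(1/N)$ and $\|e_N'\|_2=O(1)$. Since $s<1$, Hölder's inequality gives
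$$[e_N]_s\le\|e_N\|_2^{1-s}\|e_N'\|_2^s\to0.$$
The integral of $(f_1\circ\phi_N)^2$ over the flat pieces tends to $(1-\beta)\theta(f_1)$. Take $N$ large, renormalize $f_1\circ\phi_N$, and keep the flat pieces of positive height. □

**Lemma C.2.** *Let $e_1,\dots,e_N\in H^1(\mathbb R)$ be orthonormal in $L^2$, with orthogonal derivatives. For $0<s<1$,*
$$\Big[\sum_ib_ie_i\Big]_s^2\le\sum_ib_i^2\|e_i'\|_2^{2s}.$$

*Proof.* Put $g=\sum_ib_ie_i$ and $\lambda_i=\|e_i'\|_2^2$. For $y>0$,
$$\frac1{2\pi}\int\frac{\xi^2}{\xi^2+y}|\hat g(\xi)|^2d\xi=\min_{g_1\in H^1}\big\{\|g-g_1\|_2^2+y^{-1}\|g_1'\|_2^2\big\}\le\sum_ib_i^2\frac{\lambda_i}{\lambda_i+y}.$$
The inequality comes from restricting $g_1$ to the span of the $e_i$. Integrate both sides against $y^{s-1}dy$, and use
$$\int_0^\infty\frac{\lambda}{\lambda+y}\,y^{s-1}dy=\frac{\pi\lambda^s}{\sin\pi s}.\qquad\square$$
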